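# Stochastic Two-Sided Attention Markets: Potentials, Almost Sure Convergence, and Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** On content platforms, users follow popularity and creators adjust quality to the attention they receive. Zhu, Cheung and Xie showed that two deterministic, synchronous idealisations of this process are mirror descent on a potential function, and proved local convergence when the potential is non-convex. We extend their theorem to the underlying stochastic market, where users arrive one at a time and creators revise asynchronously. Their potential belongs to an infinite family, and each purchase is a stochastic mirror descent step on one member of the family. Under a mild condition on costs near zero, the market converges almost surely to a single equilibrium from every initial state. This requires no convexity, analyticity or isolated equilibria. For generic smooth markets with revision times fixed in advance, the possible outcomes are exactly the local minimisers of the potential, and convergence is polynomially fast.

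## 1 Introduction

A content platform is a two-sided market for attention. Users choose items partly by popularity, creators choose quality according to the attention they expect, and each side changes the incentives of the other. Zhu, Cheung and Xie [1] found an optimisation problem behind this loop. Their main theorem [1, Theorem 16] identifies two market dynamics, equilibrium response (ER) and proportional response (PR), with mirror descent on a potential $\Phi$.

Both dynamics idealise a stochastic market: infinitely many users act between two decisions of the creators, and all creators decide together. Moreover, for non-convex $\Phi$ the convergence theorem [1, Theorem 21] needs a start near an interior strict local minimiser and a bound on the learning rate. This leaves three questions. Does the potential survive when users arrive individually and creators follow their own clocks? Does such a market settle from every starting point? Which equilibria can it reach?

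Our first result (Theorem 2) gives a family of potentials, one for each continuous nondecreasing function. Every member is non-increasing under ER steps, PR steps and individual revisions, in any order. A single purchase is a stochastic mirror descent step on one member. Theorem 16 of [1] is a special case.

The second result (Theorem 4) is that the stochastic market converges almost surely to one Karush–Kuhn–Tucker (KKT) point of $\Phi$. It holds for every initial state and every strength $r>0$ of social influence. An adversary may choose the revision times, provided each creator revises at least once while the total number of purchases grows by a fixed factor.

The third result (Theorem 7) determines the outcomes of generic smooth markets with revision times fixed in advance. The limit is almost surely a local minimiser of $\Phi$, and every local minimiser has positive probability. Minimisers on the boundary are included.

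**Related Work.** Trial-offer markets model the MusicLab experiment [4]. With fixed qualities, almost sure convergence was proved by Maldonado et al. [3] and, through a convex potential, by Zhu, Cheung and Xie [2]. Responsive creators destroy that convexity.

For non-convex mirror descent, Chen and So [5] prove convergence of the deterministic entropic method for subanalytic objectives that are continuously differentiable up to the boundary. Qiu, Mei and Zhang [6] treat random reshuffling for definable objectives with bounded dual iterates. Qiu et al. [7] prove avoidance of strict saddles on open domains. Here the potential need not be definable, its gradient is typically unbounded, and limits often lie on the boundary.

Convergence and selection for urns and stochastic approximations are studied in [8, 9, 10, 11] through an autonomous mean vector field. Our market has no such field in general, because a creator's information can be out of date by a constant fraction of the whole history.

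We borrow several ideas. Composing a force with a monotone function to obtain further Lyapunov functions comes from work on phase transitions [14, 15]. Pego [12] and Park and Pego [13] proved convergence of a deterministic, piecewise smooth, separable gradient flow with conserved mass. We follow their plan of first proving that the Lagrange multiplier converges, using a gradient inequality at regular values as in [13]. We add a measure-theoretic version that tolerates noise, stale responses, non-Lipschitz forces and the boundary. Our square-root scaling at the boundary parallels [5]. The argument that minimisers are attainable is standard [10], and excluding a limit by comparison with a modified copy of the process goes back to [8].

## 2 Model: Stochastic Two-Sided Attention Market

The agents are those of [1]. There are $n\ge2$ creators with one item each, and $\Delta$ is the probability simplex in $\mathbb R^n$.

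### 2.1 User-Platform Interaction

Item $j$ has visibility $v_j>0$, popularity $\phi_j$ and quality $q_j\in(0,1]$, where $\phi\in\Delta$. The probability $s_j$ that a user tries it, and the probability $p_j$ that it is the next item purchased, are

$$s_j=\frac{v_j\phi_j^r}{W},\qquad p_j=\frac{s_jq_j}{Q},\qquad\text{where } W=\sum_i v_i\phi_i^r,\quad Q=\sum_i s_iq_i .$$

We state everything for constant visibilities. Popularity ranking $v_j\propto\mu_j\phi_j^\beta$, refreshed after each purchase, gives the same stochastic market with $(\mu,r+\beta)$ in place of $(v,r)$. It is therefore covered when $r+\beta>0$.

The deterministic updates of [1] are the *PR step* $\phi\leftarrow p$ and, for $r<1$, the *ER step* $\phi_j\propto(v_jq_j)^{1/(1-r)}$. A *partial PR step* is $\phi\leftarrow(1-\theta)\phi+\theta p$ with $\theta\in[0,1]$.

### 2.2 Platform-Creator Interaction

As in [1], the cost $c_j:[0,1]\to\mathbb R_+$ is strictly convex and continuously differentiable, with $c_j'(0)=0$ and $c_j'(1)\ge1$. The response function $\zeta_j=(c_j')^{-1}$ is then continuous and strictly increasing on $[0,1]$, with $\zeta_j(0)=0$.

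When creator $j$ *revises*, they maximise $s_jq-c_j(q)$ by choosing $q=\zeta_j(s_j)$. Let $y_j$ be the trial probability seen at their latest revision. Then $q_j=\zeta_j(y_j)$, and a revision is the assignment $y_j\leftarrow s_j$.

### 2.3 Timing

Purchase counts accumulate, and time $k$ is the total number of purchases.

**Definition 1 (Stochastic market).** Start from integer counts $d_j\ge1$ with total $k_0$, and any $y\in(0,1]^n$. At time $k$, set $\phi^k=d^k/k$. Draw an item $J$ from $p^k$ and add one to its count. Then a set of creators revises against $s^{k+1}$, which gives $y^{k+1}$.

The rule choosing these sets is the *schedule*. It may depend on the history, and is called *fixed* if it does not. It is *fair* if, for some integer $R\ge2$ and $k_m=R^mk_0$, every creator revises in each interval $(k_m,k_{m+1}]$.

Revising after every purchase is fair. So are epochs of constant length and epochs whose lengths grow geometrically at any rate.

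## 3 Results

Section 3.1 presents the potentials, Section 3.2 the convergence theorem, and Section 3.3 the possible limits. Proofs are in the appendices.

### 3.1 A Family of Potential Functions

For $z,y\in(0,1]$, put

$$G_j(z,y)=\log v_j+r\log\zeta_j(y)-(1-r)\log z,\qquad g_j(z)=G_j(z,z).$$

On $\Delta$, the potential of [1] equals, up to an additive constant,

$$\Phi(s)=-\sum_j\int_0^{s_j}g_j(z)\,dz .$$

For a continuous nondecreasing $\chi:\mathbb R\to\mathbb R$, define

$$\psi_j^\chi(x,y)=\int_y^1\chi(g_j(z))\,dz+\int_x^y\chi(G_j(z,y))\,dz,\qquad \Psi_\chi(s,y)=\sum_j\psi_j^\chi(s_j,y_j).$$

A *mirror descent step* with gradient $\hat g$ and learning rate $\eta$ is the update $s_j'\propto s_j\exp(-\eta\hat g_j)$.

**Theorem 2.** Let $s\in\Delta$ have positive coordinates, and let $y\in(0,1]^n$.

- **(a)** For every $\chi$, the value $\Psi_\chi(s,y)$ does not increase under a revision by any set of creators, a full or partial PR step, or an ER step.
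- **(b)** The PR and ER steps are mirror descent steps on $\Psi_{\rm id}(\cdot,y)$, with learning rates $1$ and $1/(1-r)$.
- **(c)** Let $\chi(t)=e^{t/r}$ and $Z=QW^{1/r}$. The purchase at time $k$ is a mirror descent step with learning rate $r/(kZ)$ and a random gradient satisfying
$$\mathbb E[\hat g_j\mid\text{history}]=d_j\log(1+1/d_j)\,\frac{\partial\Psi_\chi}{\partial s_j}.$$

At $y=s$, the gradient of $\Psi_{\rm id}(\cdot,y)$ is $\nabla\Phi(s)$, so (b) recovers [1, Theorem 16]. The factor in (c) is $1+O(1/d_j)$.

The freedom in $\chi$ is used twice below. A bounded $\chi$ removes the singularities at the boundary. A steep $\chi$ detects motion along which $\Phi$ is constant.

### 3.2 Convergence Behaviour of the Stochastic Market

**Assumption A.** Each $\log\zeta_j$ is integrable, and $g_j(0+)=\lim_{z\downarrow0}g_j(z)$ exists in $[-\infty,\infty]$.

Integrability only says that $\Phi$ is finite. The limit exists if $r\ge1$, if $g_j$ is monotone (the convex and concave regimes of [1]), or if $c_j'(q)$ is asymptotic to a multiple of a power of $q$ at zero. Nothing is added away from zero.

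**Definition 3.** A point $a\in\Delta$ with support $S$ is an *equilibrium of level* $\lambda$ if $g_j(a_j)=\lambda$ for all $j\in S$. It is a *KKT point* if also $g_j(0+)\le\lambda$ for all $j\notin S$.

These equilibria are the two-sided trial-offer market equilibria of [1].

**Theorem 4 (Global convergence).** Suppose Assumption A holds. For every $r>0$, every initial state and every fair schedule, $s^k$ converges almost surely to a KKT point $s^\infty$. Popularities and qualities converge as well. If $\Phi$ is convex, $s^\infty$ is a global minimiser.

The limit may be random, and the equilibria may form a continuum.

### 3.3 Equilibrium Selection

For an equilibrium $a$ with support $S$, define the quadratic form

$$H_a(x)=-\sum_{j\in S}g_j'(a_j)x_j^2\qquad\text{on }\Big\{x\in\mathbb R^S:\sum_jx_j=0\Big\}.$$

**Definition 5.** A market is *regular* if:

1. each $c_j$ is $C^2$ on $(0,1]$, with $c_j''>0$;
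2. $\log\zeta_j(z)/\log z$ has a finite limit $\sigma_j$ as $z\downarrow0$, and $r(1+\sigma_j)\ne1$;
3. $H_a$ is nondegenerate at every equilibrium $a$.

Condition 2 implies Assumption A. Its inequality excludes at most $n$ values of $r$.

**Lemma 6.** Under conditions 1 and 2, the market is regular for Lebesgue-almost every $v$. A regular market has finitely many equilibria.

**Theorem 7 (Selection).** Consider a regular market with any initial state and any fair schedule.

- **(a)** Every local minimiser $a$ of $\Phi$ on $\Delta$ satisfies $\mathbb P[s^\infty=a]>0$.
- **(b)** Almost surely $\|s^k-s^\infty\|=O(k^{-c})$, where $c>0$ depends only on the market and $R$. Almost surely, each item with $s_j^\infty=0$ is purchased finitely often.
- **(c)** If the schedule is fixed, $s^\infty$ is almost surely a local minimiser of $\Phi$.

**Corollary 8.** In a regular market with a fixed fair schedule, the support of the law of $s^\infty$ is exactly the set of local minimisers of $\Phi$. In particular, the outcome is deterministic if and only if $\Phi$ has one local minimiser.

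Thus the initial state and the revision times can affect the odds of the outcomes, but not which outcomes are possible.

## 4 An Example: Quadratic Costs

The simulations in [1] use costs of the form $c_j(q)=b_jq^2/2$ with $b_j\ge1$. Here $g_j(z)=\log(v_jb_j^{-r})+(2r-1)\log z$. For every $v$ and every fixed fair schedule, our results give three regimes.

- If $r<1/2$, then almost surely $s_j^\infty\propto(v_jb_j^{-r})^{1/(1-2r)}$.
- If $r=1/2$, the limit is almost surely supported on the maximisers of $v_j^2/b_j$.
- If $r>1/2$, the market is regular and the local minimisers are the vertices. Almost surely one creator receives all but finitely many purchases, and every creator has a positive chance of doing so. This includes the dominated creators that ER and PR always eliminate [1, Proposition 22].

Regularity cannot simply be dropped from Theorem 7. Let $r=1/2$, let all $v_j^2/b_j$ be equal, and let everyone revise at all times. Then $p=\phi$, which is the classical Pólya urn. Every point minimises $\Phi$, and none is the limit with positive probability.

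## 5 Conclusion

The potential of [1] governs the market with individual users and uncoordinated creators. That market converges globally, and generically its outcomes are the local minimisers of the potential. Our proofs do not cover quality or mixed ranking, where a revision also changes visibility. They also leave open whether Theorem 7(c) holds for history-dependent schedules.

## A Proofs for Section 3.1

Write $G_j=G_j(s_j,y_j)$ and $u_j=p_j/\phi_j$. Substituting $\phi_j=(Ws_j/v_j)^{1/r}$, and differentiating the definition of $\Psi_\chi$, gives

$$u_j=e^{G_j/r}/Z,\qquad \partial\Psi_\chi/\partial s_j=-\chi(G_j).\tag{1}$$

**Proof of Theorem 2.** (b) A PR step gives $s_j'\propto s_ju_j^r\propto s_je^{G_j}$. An ER step gives $s_j'\propto(v_jq_j^r)^{1/(1-r)}=s_je^{G_j/(1-r)}$.

(c) A purchase of $J$ multiplies $s_J$ by $(1+1/d_J)^r$ and renormalises. This is the stated step with $\hat g=-kZ\log(1+1/d_J)\mathbf e_J$, where $\mathbf e_J$ is the unit vector. Its mean follows from $kp_j=d_ju_j$ and (1).

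(a) Since $G_j$ increases in its second argument,

$$\psi_j^\chi(x,y)-\psi_j^\chi(x,x)=\int_x^y\big[\chi(G_j(z,y))-\chi(G_j(z,z))\big]dz\ge0 .$$

This handles revisions. For $r<1$, the function $\Psi_\chi(\cdot,y)$ is convex by (1). An ER step makes all $G_j$ equal, so it minimises this function.

For partial PR steps, follow the path $\phi_j(\theta)=\phi_j(1-\theta+\theta u_j)$, with $u$ held at its initial value. Along it,

$$\frac{ds_j}{d\theta}=rs_j\Big(w_j-\sum_is_iw_i\Big),\qquad w_j=\frac{u_j-1}{1-\theta+\theta u_j}.$$

Up to a term independent of $j$, we have $G_j=r\log u_j-r(1-r)\log(1-\theta+\theta u_j)$. Both $w_j$ and this expression increase with $u_j$. Hence

$$\frac{d\Psi_\chi}{d\theta}=-\frac r2\sum_{i,j}s_is_j(w_i-w_j)\big(\chi(G_i)-\chi(G_j)\big)\le0.\qquad\blacksquare$$

## B Proofs for Section 3.2

Positive constants $c,C$ depend only on the market and $R$, and may change between occurrences. *Window* $m\ge1$ consists of the purchases at times $k_m\le k<k_{m+1}$. The sum of $1/k$ over a window lies in $[c,C]$. Put

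$$\rho=\min\{r,1/2\},\qquad\varepsilon_m=k_m^{-\rho/4},\qquad\bar u=\sum_js_ju_j .$$

We always have $c\le W\le C$. For $k\in[k_m,k_{m+1}]$, fairness gives $y_j^k=s_j^\tau$ for some $\tau\in(k_{m-1},k]$.

Let the *leader* $\ell$ of window $m$ be an item with the largest count at time $k_{m-1}$. Then $\phi_\ell\ge1/(nR^2)$ on $[k_{m-1},k_{m+1}]$. So there is a constant $M$ such that, throughout window $m$,

$$s_\ell,\ y_\ell,\ Q\ge c,\qquad c\le Z\le C,\qquad |G_\ell|\le M.\tag{2}$$

Enlarge $M$ so that every $|g_j|$ is at most $M$ on $[1/n,1]$. Then all equilibrium levels lie in $[-M,M]$.

### B.1 Estimates over One Window

**Lemma 9.** Let $\chi_1,\dots,\chi_n$ be nondecreasing, bounded in absolute value by $M+1$, and $L$-Lipschitz with $L\ge1$. At time $k$, set

$$F^k=\sum_j\psi_j^{\chi_j}(s_j,y_j),\qquad I_k=\frac12\sum_{i,j}s_is_j(u_i-u_j)\big(\chi_i(G_i)-\chi_j(G_j)\big).$$

Given any history up to $k_m$, with probability at least $1-C\varepsilon_m^2$ the following hold for all $j$ and all $k_m\le k\le k'\le k_{m+1}$:

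$$F^{k'}-F^k\le-\sum_{l=k}^{k'-1}\frac rlI_l+L\varepsilon_m,\qquad \Big|s_j^{k'}-s_j^k-\sum_{l=k}^{k'-1}\frac rl s_j^l(u_j^l-\bar u^l)\Big|\le\varepsilon_m .$$

*Proof.* Each pair $(J,d_J)$ occurs at most once, and $s_J\le C(d_J/k_m)^\rho$. So on every path

$$\sum_{\text{window }m}\frac{s_J}{d_J^2}\le Ck_m^{-\rho}\sum_{i\ge1}i^{\rho-2}\le C\varepsilon_m^4.\tag{3}$$

A purchase of $J$ gives $s'=(s+hs_J\mathbf e_J)/(1+hs_J)$, where $h=(1+1/d_J)^r-1=r/d_J+O(d_J^{-2})$. Thus $|\log(s_j'/s_j)|\le C/d_J$ for all $j$, and

$$s'-s=Y+O(s_J/d_J^2),\qquad Y=\frac{rs_J}{d_J}(\mathbf e_J-s).$$

The purchase changes $F$ by

$$-\sum_j\int_{s_j}^{s_j'}\chi_j(G_j(z,y_j))\,dz=-\sum_j\chi_j(G_j)Y_j+O(Ls_J/d_J^2).$$

Revisions do not increase $F$. The conditional means of $Y_j$ and $\sum_j\chi_j(G_j)Y_j$ are $rs_j(u_j-\bar u)/k$ and $rI_k/k$.

Since $\|Y\|^2\le Cs_J/d_J^2$, (3) bounds the variance of each associated martingale by $C\varepsilon_m^4$. By Doob's inequality, all of them stay within $\varepsilon_m/4$ of zero, except with probability $C\varepsilon_m^2$. By (3), the remainders total $O(L\varepsilon_m^4)$ for $F$ and $O(\varepsilon_m^4)$ for $s$. This proves the claim for small $\varepsilon_m$. For the other $m$ it is vacuous once $C$ is large. ∎

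From now on, $\chi$ is the identity truncated to $[-M-1,M+1]$, $\Psi=\Psi_\chi$ and $\Psi^k=\Psi(s^k,y^k)$. Then $\Psi$ is bounded, and $\Psi(a,a)$ is defined for all $a\in\Delta$. Since $\sum_js_j=\sum_ja_j$, for every $\lambda$ we have

$$\Psi(s,y)-\Psi(a,a)=\sum_j\left[\int_{a_j}^{y_j}\big(\lambda-\chi(g_j(z))\big)dz+\int_{y_j}^{s_j}\big(\lambda-\chi(G_j(z,y_j))\big)dz\right].\tag{4}$$

Take all $\chi_j=\chi$ in Lemma 9, so that $I_k\ge0$. Define

$$D_m=\sum_{\text{window }m}\frac rkI_k,\qquad\delta_m^2=D_{m-1}+D_m+\varepsilon_m,\qquad T_m=\sum_{i\ge m}\delta_i^2 .$$

Let $l_m$ minimise $I_k$ over window $m$. Write $(\hat s^m,\hat y^m)$ for the state at time $l_m$, and $\lambda_m\in[-M,M]$ for the value of $G_\ell$ at that time.

**Lemma 10.** Almost surely, $\sum_m\delta_m^2<\infty$, $\Psi^k$ has a limit $\Psi^\infty$, and for all large $m$ and all $j$,

$$\Big|\sqrt{s_j^k}-\sqrt{\hat y_j^m}\Big|\le C\delta_m\qquad(k_{m-1}\le k\le k_{m+1}),\tag{5}$$

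$$\sqrt{\hat y_j^m}\,\min\{1,|g_j(\hat y_j^m)-\lambda_m|\}\le C\delta_m,\tag{6}$$

$$T_m\le C\delta_m^2+2(\Psi^{l_m}-\Psi^\infty).\tag{7}$$

*Proof.* By Borel–Cantelli, the bounds of Lemma 9 hold for all large $m$. Thus $\Psi^{k_{m+1}}\le\Psi^{k_m}-D_m+\varepsilon_m$, and $\Psi$ rises by at most $\varepsilon_m$ within window $m$. Since $\Psi$ is bounded and $\varepsilon_m$ decays geometrically, the first two claims follow. Summing gives $\sum_{i>m}D_i\le\Psi^{l_m}-\Psi^\infty+C\varepsilon_m$, and hence (7).

Put $t_j=\min\{1,|G_j-G_\ell|\}$. Keeping only the terms of $I$ that involve the leader gives $I\ge c\sum_js_j|u_j-u_\ell|t_j$. By (1) and (2), $|u_j-u_\ell|\ge ct_j$ always, and $|u_j-u_\ell|\le Ct_j$ when $t_j<1$. Therefore

$$s_jt_j^2\le CI,\qquad s_j|u_j-u_\ell|\le C(\sqrt{s_jI}+I).$$

Since $|\bar u-u_\ell|\le\sum_is_i|u_i-u_\ell|$, the second bound also holds for $s_j|u_j-\bar u|$.

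Let $x$ be the maximum of $s_j^k$ on $[k_{m-1},k_{m+1}]$. By Lemma 9 and Cauchy–Schwarz, $s_j^k$ oscillates there by at most $C(\sqrt x\,\delta_m+\delta_m^2)$. If $\sqrt x>\delta_m$, division by $\sqrt x$ shows that its square root oscillates by at most $C\delta_m$. If $\sqrt x\le\delta_m$, this is immediate. Since $\hat y_j^m$ is one of these values $s_j^k$, (5) follows.

At time $l_m$ we have $I\le CD_m$, so $\sqrt{s_j}\,t_j\le C\delta_m$. Let $C_1$ be the constant in (5). If $\sqrt{y_j}\le2C_1\delta_m$, then (6) is immediate. Otherwise (5) gives $s_j\ge y_j/4$ and

$$|G_j-g_j(y_j)|=|1-r|\,|\log(s_j/y_j)|\le C\delta_m/\sqrt{y_j},$$

which again yields (6). ∎

### B.2 Convergence of the Level

**Lemma 11.** Almost every $\lambda\in\mathbb R$ has the following properties.

1. It differs from every $g_j(0+)$ and $g_j(1)$.
2. Whenever $g_j(z)=\lambda$, the derivative $g_j'(z)$ exists and is either a nonzero real number or $+\infty$.
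3. Every equilibrium $a$ of level $\lambda$ has an index $i$ in its support with $g_i'(a_i)$ finite.

*Proof.* The first property excludes finitely many values.

For the second, let $z(t)$ be the inverse of $z\mapsto z+r\log\zeta_j(z)$. It is strictly increasing and 1-Lipschitz, so

$$\tilde g(t)=g_j(z(t))=\log v_j+t-z(t)-(1-r)\log z(t)$$

is locally Lipschitz. A locally Lipschitz function maps null sets, and the set where its derivative vanishes, to null sets. So for almost every $\lambda$, at each solution of $\tilde g(t)=\lambda$ the derivative $z'(t)$ exists and $\tilde g'(t)\ne0$. If $z'(t)>0$, then $g_j'=\tilde g'/z'$. If $z'(t)=0$, then $\tilde g'(t)=1$ and $g_j'=+\infty$.

For the third, suppose $g_j'(a_j)=+\infty$ throughout the support of an equilibrium $a$. Any other nearby point of $\Delta$ with that support has one larger and one smaller coordinate, so its values $g_j$ are unequal. Thus $a$ is isolated among equilibria with its support. There are only countably many such $a$, and we discard their levels. ∎

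**Lemma 12.** On every path satisfying Lemma 10, $\lambda_m$ converges.

*Proof.* Call $m$ *$K$-steep* if $T_m\le K\delta_m^2$. For such $m$,

$$\delta_m\le\sqrt K\,\delta_m^2/\sqrt{T_m}\le2\sqrt K\big(\sqrt{T_m}-\sqrt{T_{m+1}}\big).$$

So $\delta_m$ is summable over the $K$-steep indices. Let $\mathcal N$ be the set of $z$ such that, for some $j$ and some integer $K$, we have $|z-\hat y_j^m|\le K\delta_m$ for infinitely many $K$-steep $m$. By Borel–Cantelli for Lebesgue measure, $\mathcal N$ is null.

The set where a function has a finite derivative is a countable union of sets on which it is Lipschitz. Hence

$$\mathcal N'=\bigcup_j\{g_j(z):z\in\mathcal N,\ g_j'(z)\text{ exists and is finite}\}$$

is also null.

Suppose $\lambda_m$ does not converge. Choose $\lambda\notin\mathcal N'$ as in Lemma 11, strictly between its lower and upper limits. Infinitely many $m$ satisfy $\lambda_m\le\lambda<\lambda_{m+1}$. Pass to a subsequence of these along which $\hat s^m\to a$, and let $S$ be the support of $a$. Below, $K$ denotes constants independent of $m$ in the subsequence.

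By (5), both $\hat y^m$ and $\hat y^{m+1}$ tend to $a$, and they differ by at most $C(\delta_m+\delta_{m+1})$. By (6), both $\lambda_m$ and $\lambda_{m+1}$ tend to $g_j(a_j)$ for each $j\in S$. So $a$ is an equilibrium of level $\lambda$.

Choose $i\in S$ with $g_i'(a_i)$ finite and nonzero. By (6),

$$g_i(\hat y_i^m)\le\lambda+K\delta_m,\qquad g_i(\hat y_i^{m+1})\ge\lambda-K\delta_{m+1}.$$

These inequalities put the two points on opposite sides of $a_i$, up to errors $K\delta_m$ and $K\delta_{m+1}$. Both points are therefore within $K(\delta_m+\delta_{m+1})$ of $a_i$. Replace $m$ by whichever of $m,m+1$ has the larger $\delta$. Then $|\hat y_i^m-a_i|\le K\delta_m$, and (6) gives $|\lambda_m-\lambda|\le K\delta_m$.

Now apply (5) and (6) to every coordinate. On $S$ use $g_j'(a_j)\ne0$, and off $S$ use $g_j(0+)\ne\lambda$. For large $m$ this gives

$$\begin{aligned}|g_j(\hat y_j^m)-\lambda|+|\hat y_j^m-a_j|+|\hat s_j^m-a_j|&\le K\delta_m&&(j\in S),\\ \hat y_j^m+\hat s_j^m&\le K\delta_m^2&&(j\notin S).\end{aligned}\tag{8}$$

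Insert (8) into (4), noting that $\chi(\lambda)=\lambda$. The terms with $j\notin S$ are $O(\delta_m^2)$ because $\chi$ is bounded. For $j\in S$, the second integral is $O(\delta_m^2)$. The first is $O(\delta_m^2)$ if $g_j'(a_j)$ is finite, and nonpositive if $g_j'(a_j)=+\infty$. Hence

$$\Psi^{l_m}\le\Psi(a,a)+K\delta_m^2 .$$

Equation (4) also gives $\Psi^\infty=\Psi(a,a)$. By (7), all large indices in the subsequence are $K$-steep for a single $K$. So $a_i\in\mathcal N$ and $\lambda\in\mathcal N'$, a contradiction. ∎

### B.3 Flat Parts of the Potential

Convergence of the level still permits motion along an interval where $g_j$ is constant. The next lemma excludes this, by using different functions $\chi_j$ for different creators.

**Lemma 13.** Let $r<1$, and fix $j$ and $\lambda\in[-M,M]$. Almost surely, the Lebesgue measure of $\{z\in[y_j^{k_m},1]:g_j(z)=\lambda\}$ converges as $m\to\infty$.

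*Proof.* Put $h_m=\sqrt{\varepsilon_m}$ and

$$\chi_m^+(t)=\min\{1,(t-\lambda)_+/h_m\},\qquad\chi_m^-(t)=\chi_m^+(t+h_m).$$

Give each creator a sign. In window $m$, apply Lemma 9 with the corresponding functions $\chi_m^\pm$ and $L=1/h_m$. Call the resulting potential $F_m$.

A term of $I_k$ can be negative only if both of its $G$-values lie in $[\lambda-h_m,\lambda+h_m]$. Its $u$-values then differ by at most $Ch_m$. So $I_k\ge-Ch_m$, and almost surely $F_m$ rises by at most $Ch_m$ over window $m$ for all large $m$.

For any $y$, the set $\{z\in(0,1]:|G_i(z,y)-\lambda|\le h_m\}$ has length at most $2h_m/(1-r)$. Consequently, at every state,

$$|F_{m+1}-F_m|\le Ch_m+\sum_i\int_0^1|\chi_{m+1}^\pm-\chi_m^\pm|(g_i(z))\,dz .$$

The right side is summable, because $\chi_m^\pm(t)\in[0,1]$ is monotone in $m$. Thus the bounded sequence $F_m^{k_m}$ is non-increasing up to summable errors, so it converges.

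Apply this once with all signs positive, and once with only the sign of $j$ negative. The difference of the two sequences is

$$\int_{y_j^{k_m}}^1(\chi_m^--\chi_m^+)(g_j(z))\,dz+O(h_m).$$

The integrand tends in $L^1(0,1)$ to the indicator of $\{g_j=\lambda\}$, which proves the claim. ∎

### B.4 Proof of Theorem 4

The values that some $g_j$ takes on a whole interval form a deterministic countable set. This set is empty if $r\ge1$, since $g_j$ is then strictly increasing. So almost surely Lemma 13 holds for all such values in $[-M,M]$ at once.

Let $\lambda=\lim\lambda_m$. By (5), the increments of $\hat y_j^m$ tend to zero, so its limit points form an interval. The sequence $y_j^{k_m}$ has the same limit points. By (6), $g_j=\lambda$ at every positive point of this interval. If the interval were nondegenerate, the measure in Lemma 13 would not converge. Hence $\hat y^m$ converges.

By (5) and (6), $s^k$ converges to an equilibrium $a$ of level $\lambda$. Then $y^k\to a$, the qualities converge, and $\phi^k\to\phi^*$, where $\phi_j^*\propto(a_j/v_j)^{1/r}$. Both $p$ and $\phi$ concentrate on the support of $a$, so (1) gives $Z\to e^{\lambda/r}$.

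It remains to prove the KKT inequality. Put $x_j^k=\sum_{k_0\le l<k}p_j^l$. Lévy's extension of the Borel–Cantelli lemmas [16, §12.15] states that, almost surely,

$$x_j^\infty<\infty\ \Rightarrow\ \sup_kd_j^k<\infty,\qquad x_j^\infty=\infty\ \Rightarrow\ d_j^k/x_j^k\to1.\tag{9}$$

Suppose $a_j=0$ and $g_j(0+)>\lambda$. This forces $r<1$. Let $\tau\le k$ be the latest revision time of $j$. We have $G_j=g_j(y_j)+(1-r)\log(y_j/s_j)$, and $W$ converges. So (1) gives, for some $\theta>0$ and all large $k$,

$$p_j^k\ge(1+\theta)(\phi_j^k)^r(\phi_j^\tau)^{1-r}\ge1/k .$$

By (9), $\bar x^k=x_j^k/k$ is asymptotic to $\phi_j^k$. Hence $p_j^k\ge\min\{\bar x^k,\bar x^\tau\}$ for large $k$, and

$$\bar x^{k+1}=\frac{k\bar x^k+p_j^k}{k+1}\ge\min\{\bar x^k,\bar x^\tau\}.$$

By induction, $\bar x^k$ stays bounded away from zero. This contradicts $\phi_j^k\to0$.

Finally, all feasible directional derivatives of $\Phi$ at a KKT point are nonnegative. If $\Phi$ is convex, the point is therefore a global minimiser. ∎

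## C Proofs for Section 3.3

Condition 2 of Definition 5 gives $g_j(z)=(r(1+\sigma_j)-1+o(1))\log z$. So $g_j(0+)$ is $+\infty$ if $r(1+\sigma_j)<1$, and $-\infty$ otherwise. Only the second case can occur outside the support of a KKT point.

### C.1 Proof of Lemma 6

Fix $S$ with $|S|\ge2$. On the open face with support $S$, consider the $C^1$ map

$$s\mapsto\big((1-r)\log s_j-r\log\zeta_j(s_j)\big)_{j\in S}\in\mathbb R^S/\mathbb R\mathbf 1 .$$

The equilibria in this face are the preimages of $(\log v_j)_{j\in S}$. The derivative at an equilibrium $a$ is invertible exactly when $H_a$ is nondegenerate. Domain and target have equal dimension, so Sard's theorem gives the first claim.

Levels are bounded and $|g_j(0+)|=\infty$, so positive coordinates of equilibria are bounded away from zero. In a regular market, the equilibria with a given support therefore form a compact discrete set, which is finite. ∎

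### C.2 Proof of Theorem 7(a) and (b)

*Local minimisers.* A local minimiser $a$ is a KKT point with $H_a\succeq0$, hence with $H_a\succ0$.

Conversely, let $a$ be a KKT point with support $S$ and $H_a\succ0$. For $s$ near $a$, put $b=\sum_{j\notin S}s_j$ and use (4) with $y=s$. The terms outside $S$ total at least $b$. The vector $(s-a)_S$ is within $O(b)$ of a zero-sum vector, so the other terms total at least $c\|(s-a)_S\|^2-Cb^2$. Thus $a$ is a strict local minimiser of $s\mapsto\Psi(s,s)$. The same calculation without truncation applies to $\Phi$.

*Part (a).* Choose $\gamma,\theta>0$ with two properties: $a$ is the only equilibrium within distance $2\gamma$ of $a$, and

$$\Psi(s,s)\ge\Psi(a,a)+2\theta\quad\text{whenever }\gamma\le\|s-a\|\le2\gamma.$$

Fix a purchase sequence along which $s^k\to a$. Every finite initial segment has positive probability. Along this sequence $y^k\to a$. So for large $m$ we have $\|s^{k_m}-a\|<\gamma$ and $\Psi^{k_m}<\Psi(a,a)+\theta$.

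Condition on the segment up to $k_m$. By Lemma 9, with probability at least $1-C\sum_{i\ge m}\varepsilon_i^2>0$, all later times satisfy

$$\Psi(s^k,s^k)\le\Psi^k\le\Psi^{k_m}+\sum_{i\ge m}\varepsilon_i<\Psi(a,a)+2\theta,$$

provided $m$ is large. Each step has size at most $Cs_J/d_J\le Ck^{-\rho}<\gamma$. The path can therefore neither enter nor jump over the shell $\gamma\le\|s-a\|\le2\gamma$. By Theorem 4 it converges to $a$.

*Part (b).* Suppose $s^k\to a$, a KKT point with support $S$ and level $\lambda$. For $j\notin S$, (5) and (6) give the second line of (8) for all large $m$. The map

$$(y_S,t)\mapsto\Big((g_j(y_j)-t)_{j\in S},\ \sum_{j\in S}y_j-1\Big)$$

vanishes at $(a_S,\lambda)$ and has invertible derivative there, because $H_a$ is nondegenerate. By (5) and (6), its value at $(\hat y_S^m,\lambda_m)$ is $O(\delta_m)$. So the first line of (8) also holds for all large $m$.

As in Lemma 12, it follows that $T_m\le K\delta_m^2$ for all large $m$. Here $K>1$ can be chosen to depend only on the market and $R$, since there are finitely many equilibria. Thus $T_{m+1}\le(1-1/K)T_m$, and $\delta_m$ decays geometrically. By (5) and (8), $\|s^k-a\|=O(k^{-c})$.

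Now let $j\notin S$, so that $r(1+\sigma_j)>1$. Counts never fall and the latest revision is later than $k/R^2$, so $y_j^k\le Cs_j^k$. With (2), this gives $p_j^k\le(\phi_j^k)^{1+\theta}$ for some $\theta>0$ and all large $k$. If $x_j^\infty=\infty$, then (9) yields

$$x_j^{k+1}-x_j^k\le2(x_j^k/k)^{1+\theta}=o(x_j^k/k).$$

Hence $x_j^k=k^{o(1)}$. The same inequality then makes the increments summable, a contradiction. So $x_j^\infty<\infty$, and by (9) item $j$ is purchased finitely often. ∎

### C.3 Proof of Theorem 7(c)

There are finitely many KKT points. Let $a$ be one that is not a local minimiser, with support $S$ and popularity vector $\phi^*$. By C.2 and nondegeneracy, $H_a$ takes a negative value, so $|S|\ge2$. Suppose $\mathbb P[s^\infty=a]>0$. We obtain a contradiction by steering two copies of the market apart.

**Step 1: a history that almost guarantees convergence to $a$.** Fix a small $\gamma>0$. Let $E_k$ be the event that:

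- $s^l\to a$;
- only items in $S$ are purchased from time $k$ on;
- $s^l$ and $y^l$ are within $\gamma$ of $a$ for all $l\ge k$.

These events increase with $k$, and by (b) their union has positive probability. Let $\nu>0$. By Lévy's zero-one law, there are arbitrarily large $k=k_m$ and histories up to $k$ given which $E_k$ has probability at least $1-\nu$. Fix such a history.

From then on, restrict purchases to $S$ by using

$$p_j=\frac{v_j\phi_j^r\zeta_j(y_j)}{\sum_{i\in S}v_i\phi_i^r\zeta_i(y_i)}\qquad(j\in S).$$

This does not decrease any transition probability within $S$, so it does not decrease the probability of $E_k$. At the equilibrium, $p=\phi^*$.

**Step 2: the difference of two paths.** Take two continuations of this history, marking the second with a tilde. They have the same revision times, because the schedule is fixed. They also have the same counts outside $S$.

Equip $\mathbb R^S$ with the inner product $\sum_ja_jx_jx_j'$ and its norm $|\cdot|$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The map $\Lambda x=r\Pi\big((x_j/\phi_j^*)_j\big)$ is an isomorphism from the zero-sum vectors onto $\mathbf 1^\perp$. Put

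$$z=\Lambda(\tilde\phi-\phi),\qquad w_j=\frac{\tilde y_j-y_j}{a_j},\qquad X=(z,w),\qquad\kappa_j=\frac{ra_j\zeta_j'(a_j)}{\zeta_j(a_j)}>0 .$$

While both paths remain in the $\gamma$-neighbourhood, differentiation gives

$$\frac{\tilde s_j-s_j}{a_j}=z_j+O(\omega|z|),\qquad\Lambda(\tilde p-p)=rz+\Pi(\kappa w)+O(\omega|X|).$$

Here $\kappa w$ is the coordinatewise product, and $\omega\to0$ as $\gamma\to0$. Items outside $S$ contribute only a common term $O(\gamma)$ to $W$, so they affect only $\omega$. Consequently

$$z^{l+1}=z^l+\frac{f(X^l)+O(\omega|X^l|)+\Lambda U^l}{l+1},\qquad f(z,w)=\Pi(\kappa w)-(1-r)z,$$

where $U^l=(\mathbf e_{\tilde J}-\tilde p^l)-(\mathbf e_J-p^l)$. A revision by $j$ resets $w_j$ to $z_j+O(\omega|z|)$.

Dropping $U$ and the error terms leaves a linear system. Let $A_i$ be its transition map over window $i$, and define

$$\mathcal E(z,w)=\frac12\sum_{j\in S}a_j\big[(1-r-\kappa_j)z_j^2+\kappa_j(z_j-w_j)^2\big].$$

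Since $a_jg_j'(a_j)=\kappa_j-(1-r)$, we have $2\mathcal E(z,z)=H_a((a_jz_j)_j)$. We claim that

$$\mathcal E(A_iX)\le\mathcal E(X)-c|X|^2.\tag{10}$$

Indeed, $f=-\Pi\nabla_z\mathcal E$, and the Hessian of $\mathcal E$ in $z$ is $1-r$ times the identity. So a linear step lowers $\mathcal E$ by at least $|f|^2/(2l+2)$. A revision by $j$ lowers it by $a_j\kappa_j(z_j-w_j)^2/2$.

Let $\mathcal D$ be the total drop over the window, and $z^\circ$ the initial value of $z$. By Cauchy–Schwarz, $z$ stays within $C\sqrt{\mathcal D}$ of $z^\circ$. The drop at each creator's first revision shows that the initial $w$ is also within $C\sqrt{\mathcal D}$ of $z^\circ$. So is every later $w$. At some step $|f|\le C\sqrt{\mathcal D}$, and hence $|f(z^\circ,z^\circ)|\le C\sqrt{\mathcal D}$. By nondegeneracy, $z\mapsto f(z,z)$ is injective on $\mathbf 1^\perp$. Thus $|X|\le C\sqrt{\mathcal D}$, which proves (10).

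Return to the actual paths. Let $\xi_i$ be the largest norm of a partial sum of $U^l/(l+1)$ in window $i$, and let $B=\max_{k_i\le l\le k_{i+1}}|X^l|$. Revisions overwrite $w_j$, so their errors do not accumulate. By the discrete Gronwall inequality, the linear solution started at $X^{k_i}$ has norm at most $C|X^{k_i}|$, and $X^l$ stays within $C(\omega B+\xi_i)$ of it. For small $\omega$ this gives $B\le C(|X^{k_i}|+\xi_i)$, and so

$$X^{k_{i+1}}=A_iX^{k_i}+O(\omega|X^{k_i}|+\xi_i).$$

For small $\omega$, (10) and Young's inequality now give $\mathcal E(X^{k_{i+1}})\le\mathcal E(X^{k_i})+C\xi_i^2$. If both paths lie in $E_k$, then $X^l\to0$. Therefore

$$\mathcal E(X^{k_{m+2}})\ge-C\sum_{i\ge m+2}\xi_i^2.\tag{11}$$

**Step 3: steering.** Choose a zero-sum $h\in\mathbb R^S$ with $\mathcal E(\Lambda h,\Lambda h)=-1$, and let $K\ge1$. Let $\mathbf P$ be the law of two independent copies of the restricted market.

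Define $\mathbf P'$ by changing only the draws of the second copy at times $k\le l<R^2k$. Conditionally independently of the first copy's draw, it uses the probabilities

$$p^l+\theta_l\frac{Kh}{\sqrt k},\qquad\theta_l=\begin{cases}R/(R-1),&l<Rk,\\1,&l\ge Rk.\end{cases}$$

Let $N^l$ be the martingale part of $\tilde d^l-d^l$ under $\mathbf P'$, with $N^k=0$. Abandon the steering as soon as either copy leaves the $\gamma$-neighbourhood or $|N^l|>C_0\sqrt k$. Inside the neighbourhood all $p_j,\tilde p_j\ge c$, so the steered probabilities are valid for large $k$.

The increments of $N$ are bounded. From time $R^2k$ on, the $U^l$ are bounded martingale differences, so $\mathbf E'\xi_i^2\le C/k_i$ for $i\ge m+2$. By the inequalities of Doob and Markov, we can fix $C_0$, independently of $K,\gamma,\nu,k$, so that with $\mathbf P'$-probability at least $3/4$,

$$\max_{k\le l\le R^2k}|N^l|\le C_0\sqrt k,\qquad\sum_{i\ge m+2}\xi_i^2\le C_0/k.\tag{12}$$

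While steering is active,

$$\tilde d^l-d^l=\frac{Kh}{\sqrt k}\sum_{k\le t<l}\theta_t+N^l.\tag{13}$$

Hence $|X^l|\le CK/\sqrt k$, and the steered probabilities differ from $\tilde p^l$ by at most $CK/\sqrt k$. Each one-step likelihood ratio thus has conditional second moment at most $1+CK^2/k$ under $\mathbf P$. It follows that

$$\mathbf E\big[(d\mathbf P'/d\mathbf P)^2\big]\le e^{CK^2}.$$

By Cauchy–Schwarz, the $\mathbf P'$-probability that some copy lies outside $E_k$ is at most $(2\nu e^{CK^2})^{1/2}$. This is at most $1/4$ if $\nu$ is small in terms of $K$.

So some pair of paths lies in $E_k$ and satisfies (12). For this pair, steering is never abandoned. For $Rk\le l\le R^2k$ the sum in (13) equals $l$, so

$$\tilde\phi^l-\phi^l=Kh/\sqrt k+O(k^{-1/2}).$$

Every creator revises in this range. Therefore $\sqrt k\,X^{k_{m+2}}=K(\Lambda h,\Lambda h)+O(1+\omega K)$, and

$$k\,\mathcal E(X^{k_{m+2}})\le-K^2+C(K+\omega K^2).$$

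By (11) and (12), the left side is at least $-CC_0$. Choose first $\gamma$ small, then $K$ large, then $\nu$ small, and finally $k$ large. The two bounds contradict each other, so $\mathbb P[s^\infty=a]=0$. ∎
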